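# Risk Averse Learning Beyond the Next Period

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oyarzun and Sarin proved that a learning rule is risk averse over one period if and only if it is own-concave. We extend this characterization to aversion to mean preserving spreads at any finite horizon. We then study rules that add a reinforcement $u(x)$ to the propensity of an action that pays $x$, where $u$ is continuous and strictly increasing with range $[m,M]$ and $m\ge 0$. Requiring each property for all initial propensities, we obtain two characterizations. First, making an action safer always raises the number of times it is chosen, in the increasing concave order, if and only if $u$ is concave. Second, when $m>0$, it always raises the probability of choosing the action in every period if and only if $\Phi\circ u$ is concave, where $\Phi$ depends only on $m$, $M$ and the number of actions. This function is affine if $M\le 2m$ and strictly convex otherwise. The Roth-Erev rule is risk averse at every horizon exactly when the largest payoff is at most twice the smallest. We also prove that super risk aversion and monotone risk aversion coincide over one period.

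## 1 Introduction

Oyarzun and Sarin (2005) call a learning rule risk averse if replacing the payoff of an action by its mean never lowers the probability with which that action is expected to be chosen tomorrow. They show that this holds exactly when the rule is *own-concave*, that is, when the updated probability of the chosen action is concave in its payoff. An individual, however, goes on learning after tomorrow. When does her aversion to risk last?

Own-concavity at every state is not enough. A lucky payoff makes an action more likely to be chosen, and so more likely to be reinforced again. For an action that is losing ground, this feedback can make later behavior a convex function of an early payoff. Risk may then help the action in later periods even though it hurts in the next one.

Our first result applies to every learning rule. It shows that mean preserving spreads never raise the probability of an action at a given horizon if and only if certain own-response functions are concave. At horizon one this is the condition of Oyarzun and Sarin. At longer horizons these functions depend on the environment, and the difficulty is to determine their curvature.

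Our main results do so for cumulative reinforcement rules, which generalize the rule of Roth and Erev (1995) by allowing a continuous, strictly increasing, nonnegative transformation of payoffs. We allow any finite number of actions and require each property for all initial propensities. Within this class, own-concavity is equivalent to a strong form of risk aversion in the *number* of times an action is chosen by any date. It is also equivalent to risk aversion in *each* future period, provided the largest reinforcement is at most twice the smallest. The factor of two cannot be improved. For any wider range of positive reinforcements, strictly more concavity is needed for aversion to spreads in each period, and we characterize how much.

Oyarzun and Sarin also give two sufficient conditions for risk aversion. They characterize one, monotone risk aversion, and show that it implies the other, super risk aversion. We prove the converse. This contrasts with the corresponding properties for expected payoffs, monotonicity and absolute expediency, which differ (Börgers, Morales and Sarin (2004), Oyarzun (2014)).

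The closest earlier work is the published version of their paper, Oyarzun and Sarin (2013). It characterizes rules that are expected to move toward the safest actions and gives sufficient conditions for convergence to the choices of a risk averse expected utility maximizer. March (1996) and Burgos (2002) simulate the risk attitudes of particular rules. Denrell (2007) and Haupt and Narayanan (2024) analyze the risk aversion that arises because actions with poor records are seldom sampled. Beggs (2005) studies convergence of the Roth-Erev rule. In probability theory that rule is a randomly reinforced urn, and Aletti, May and Secchi (2009) use the concavity of its one-step update in proving limit theorems. To our knowledge, the finite horizon comparisons in Propositions 2 and 3 are new. We borrow three methods: the local utility argument of Machina (1982), the comparison of curvatures in Pratt (1964), and the continuous time embedding of Athreya and Karlin (1968).

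Section 2 sets out the model and Section 3 gives the general characterization. Section 4 contains the main results. Section 5 treats the two sufficient conditions, Section 6 gives examples, and Section 7 concludes.

## 2 Framework

There is a finite set $A$ of at least two actions. Payoffs lie in $X=[x_{\min},x_{\max}]$, where $x_{\min}<x_{\max}$. In the environment $F=(F_a)_{a\in A}$, each choice of $a$ yields an independent draw from $F_a$, whose mean is $\pi_a$. We write $G$ sosd $H$ if $\int\psi\,dG\ge\int\psi\,dH$ for every concave $\psi$, which implies equal means. The point mass at $x$ is $\delta_x$.

A learning rule $L$ assigns a mixed action, measurably, to each finite history of chosen actions and received payoffs. Behavior in period 1 is $\sigma$, which has full support. After action $b$ pays $x$ in period 1, action $a$ has probability $L_{(b,x)}(a)$. The rule is own-concave if $L_{(a,x)}(a)$ is concave in $x$ for all $a$.

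Let $P_T(a)$ be the unconditional probability that $a$ is chosen in period $T+1$, and let $f_T(a)=P_T(a)-\sigma_a$. A tilde refers to an environment $\tilde F$ that differs from $F$ only in the distribution of $a$.

**Definition 1** *A learning rule is* risk averse at horizon $T$ *if, for all $a$ and $F$, we have $\tilde f_T(a)\ge f_T(a)$ when $\tilde F_a=\delta_{\pi_a}$. It is* strongly risk averse at horizon $T$ *if this inequality holds whenever $\tilde F_a$ sosd $F_a$.*

Propositions 1 and 4 of Oyarzun and Sarin (2005) show that at $T=1$ both properties are equivalent to own-concavity. Section 6 shows that the three conditions differ at $T=2$.

## 3 Own-Concavity at Longer Horizons

Suppose that $a$ pays $x$ for sure in period $t$, while all other payoffs are drawn according to $F$. Let $p_{t,T,a}(x;F)$ be the probability that $a$ is then chosen both in period $t$ and in period $T+1$.

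**Definition 2** *The* own-response *of $a$ at horizon $T$ is*
$$\ell_{T,a}(x;F)=\sum_{t=1}^T p_{t,T,a}(x;F).$$

In particular, $\ell_{1,a}(x;F)=\sigma_aL_{(a,x)}(a)$.

**Proposition 1** *A learning rule is strongly risk averse at horizon $T$ if and only if $\ell_{T,a}(\cdot\,;F)$ is concave for all $a$ and $F$.*

**Proof.** Allow $a$ to have a separate distribution $G_t$ in each period $t\le T$. Then $P_T(a)$ is affine in each $G_t$, and only histories in which $a$ is chosen in period $t$ depend on $G_t$. For any distribution $G$, let $F^\lambda$ replace $F_a$ by $(1-\lambda)F_a+\lambda G$. The corresponding probability $P^\lambda_T(a)$ is a polynomial in $\lambda$, and the product rule gives
$$\frac{d}{d\lambda}P_T^\lambda(a)=\int \ell_{T,a}(x;F^\lambda)\,d(G-F_a)(x).\tag{1}$$
If own-responses are concave and $G$ sosd $F_a$, the derivative is nonnegative. This proves sufficiency.

For necessity, let $H$ be a two-point distribution with mean $\bar x$. By strong risk aversion, $P_T(a)$ is at least as large under $(1-\lambda)F_a+\lambda\delta_{\bar x}$ as under $(1-\lambda)F_a+\lambda H$. The two values agree at $\lambda=0$. Comparing their derivatives there gives $\ell_{T,a}(\bar x;F)\ge\int\ell_{T,a}(x;F)\,dH(x)$, which is concavity. ■

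The own-response is the local utility function, in the sense of Machina (1982), of the functional $F_a\mapsto P_T(a)$. We next turn to a class of rules for which its dependence on $T$ and $F$ can be controlled.

## 4 Cumulative Reinforcement Rules

Let $u:X\to[0,\infty)$ be continuous and strictly increasing, with range $[m,M]$. The *cumulative reinforcement rule* with reinforcement function $u$ keeps propensities $v\in\mathbb R^A_{++}$. It chooses $b$ with probability $v_b/V$, where $V=\sum_c v_c$, and adds $u(x)$ to $v_b$ if $b$ pays $x$. The Roth-Erev rule is the case $u(x)=x$. We say the rule has a property *globally* if it has it for every initial $v$.

Let $N_T(a)$ be the number of times $a$ is chosen in the first $T$ periods.

**Proposition 2** *For a cumulative reinforcement rule the following are equivalent:*

1. *$u$ is concave.*
2. *The rule is globally own-concave.*
3. *For all initial propensities, all $a$, $F$ and $T$, and every nondecreasing concave $\psi:\mathbb R\to\mathbb R$,*
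$$\tilde F_a\text{ sosd }F_a\quad\Longrightarrow\quad \tilde E\,\psi(N_T(a))\ge E\,\psi(N_T(a)).$$

The proof rests on a closed system of recursions. Fix $a$ and $F$, and write $s=v_a$, $w=V-s$ and $\partial=\partial/\partial v_a$. Let $Y_b$ be the random reinforcement of $b$, and let $e_b$ be the corresponding unit vector. Take the state to be $(v,n)$, where $n$ counts past choices of actions other than $a$. For a function $\varphi$ of the state, define
$$S_a\varphi=E\,\varphi(v+Y_ae_a,n),\qquad S_b\varphi=E\,\varphi(v+Y_be_b,n+1)\quad(b\ne a),$$
$$R\varphi=E\big[Y_a\,\varphi(v+Y_ae_a,n)\big],\qquad B\varphi=\sum_{b\in A}v_bS_b\varphi .$$
All these operators preserve nonnegativity. The operators $S_b$ and $R$ commute with one another. Since reinforcements are bounded, they also commute with $\partial$ on functions that are smooth in $v$.

Given such a function $g_0$, let $g_T$ be its expected value $T$ periods later, so that $Vg_{T+1}=Bg_T$. Put
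$$k_T=g_{T+1}-S_ag_T,\qquad j_T=k_{T+1}-S_ak_T .$$

**Lemma 1** *For every $T\ge0$,*
$$Vk_{T+1}=(B+R)k_T,\qquad Vj_{T+1}=(B+2R)j_T,\tag{2}$$
$$V\partial g_{T+1}=B\partial g_T-k_T,\qquad V\partial k_{T+1}=(B+R)\partial k_T-j_T,\tag{3}$$
$$V\partial^2g_{T+1}=B\partial^2g_T-2\partial k_T.\tag{4}$$
*Moreover,*
$$Vk_0=\sum_{b\ne a}v_b(S_b-S_a)g_0,\qquad Vj_0=\sum_{b\ne a}v_b(S_b-S_a)k_0+Rk_0.\tag{5}$$

**Proof.** The definitions give
$$S_a(V\varphi)=VS_a\varphi+R\varphi,\qquad S_aB\varphi=BS_a\varphi+RS_a\varphi,\qquad \partial B\varphi=B\partial\varphi+S_a\varphi .$$
Suppose $V\varphi_{T+1}=(B+iR)\varphi_T$ for all $T$, and let $\varphi_T^+=\varphi_{T+1}-S_a\varphi_T$. Applying $S_a$ to the recursion yields
$$VS_a\varphi_{T+1}=(B+iR)S_a\varphi_T-R\varphi_T^+ .$$
Subtracting this from the recursion at $T+1$ gives $V\varphi^+_{T+1}=(B+(i+1)R)\varphi_T^+$. Applying $\partial$ instead gives $V\partial\varphi_{T+1}=(B+iR)\partial\varphi_T-\varphi_T^+$.

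Taking $(\varphi,i)=(g,0)$ and then $(k,1)$ proves (2) and (3). Differentiating the first equation in (3) proves (4). Finally, (5) follows from $Vg_1=Bg_0$ and $Vk_1=(B+R)k_0$. ■

**Proof of Proposition 2.** Statement 3, with $T=2$ and $\psi$ the identity, gives risk aversion at horizon one and hence statement 2. Since $L_{(a,x)}(a)=1-w/(V+u(x))$, statement 2 implies that $Vu/(V+u)$ is concave for every $V>0$. Letting $V\to\infty$ gives statement 1.

Now let $u$ be concave. Fix a date $T^*$ and take $g_0(v,n)=-\psi(T^*-n)$, so that $g_{T^*}(v,0)=-E\,\psi(N_{T^*}(a))$. The increment $d(n)=g_0(v,n+1)-g_0(v,n)$ is nonnegative and nondecreasing. By (5), $k_0=d(n)w/V$. Thus $k_0\ge0$, $\partial k_0\le0$, and $S_bk_0\ge k_0\ge S_ak_0$ for $b\neq a$. By (5) again, $j_0\ge0$.

As $\partial g_0=\partial^2g_0=0$, induction in (2), (3) and (4) successively gives
$$k_T,\,j_T\ge0,\qquad \partial g_T,\,\partial k_T\le0,\qquad \partial^2g_T\ge0 .$$
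So $g_T$ is nonincreasing and convex in $v_a$, and $g_T(v+u(x)e_a,n)$ is convex in $x$. If $\tilde F_a$ sosd $F_a$, it follows that $\tilde Bg_T\le Bg_T$. Starting from $\tilde g_0=g_0$, we obtain inductively
$$V\tilde g_{T+1}=\tilde B\tilde g_T\le\tilde Bg_T\le Bg_T=Vg_{T+1}.$$
At date $T^*$ and $n=0$ this is statement 3. ■

Proposition 2 does not restrict the range of reinforcements. Risk aversion in each separate period does depend on that range.

**Proposition 3** *Fix $A$ and $0<m<M$. There is a strictly increasing convex function $\Phi$ on $[m,M]$ with the following property. A cumulative reinforcement rule whose reinforcement function $u$ has range $[m,M]$ is globally strongly risk averse at every horizon if and only if $\Phi\circ u$ is concave. Furthermore:*

1. *If $M\le2m$, then $\Phi$ is affine.*
2. *If $M>2m$, then $\Phi$ is strictly convex.*
3. *If $u^{1+8M/m}$ is concave, then so is $\Phi\circ u$.*

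We use three further lemmas. Let $r=M/m$. Set $C=0$ if $r\le2$, and $C=4r$ otherwise. From now on $g_0=w/V$, and we drop the counter $n$. Then $h_T=1-g_T$ is $P_T(a)$, viewed as a function of initial propensities. The factor of two enters through the next lemma, which is proved in the Appendix.

**Lemma 2** *If all reinforcements lie in $[1,r]$, then at every state $k_0\ge0$, $s\,\partial k_0\le Ck_0$ and $s\,j_0\ge-Ck_1$.*

**Lemma 3** *If all reinforcements lie in $[m,M]$, then $\partial h_T>0$ and $s\,\partial^2h_T\le2C\,\partial h_T$ at every state and for every $T$.*

**Proof.** Dividing propensities and reinforcements by $m$ changes neither behavior nor the claim, so let $m=1$. By Lemma 2 and (2), $k_T\ge0$. Since $\partial g_0<0$, (3) gives $\partial g_T<0$.

For $\varphi\ge0$ we have
$$B(\varphi/s)\le\frac{B\varphi}{s},\qquad (B+R)(\varphi/s)=\frac{B\varphi}{s},\qquad (B+2R)(\varphi/s)\le\frac{(B+R)\varphi}{s}.\tag{6}$$
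Indeed, the terms with $b\ne a$ agree in each comparison. On the left, the coefficient of $\varphi(v+Y_ae_a)$ is $(s+iY_a)/(s+Y_a)$ for $i=0,1,2$. These coefficients are, respectively, at most $1$, equal to $1$, and at most $(s+Y_a)/s$.

Lemma 2, (2) and the third relation in (6) give $j_T\ge-Ck_{T+1}/s$ by induction. At a state where $j_T<0$ we have $k_{T+1}<S_ak_T\le Rk_T$, because $Y_a\ge1$. Hence $j_T\ge-(C/s)Rk_T$ at every state.

Next, $\partial k_T\le Ck_T/s$. This holds at $T=0$ by Lemma 2. If it holds at $T$, then (3) and (6) give
$$V\partial k_{T+1}\le\frac Cs Bk_T+\frac CsRk_T=\frac CsVk_{T+1}.$$

Finally, $\partial^2g_T\ge2C\,\partial g_T/s$. This holds at $T=0$, where the left side is positive. If it holds at $T$, then (4), and the first relation in (6) applied to $-\partial g_T$, give
$$V\partial^2g_{T+1}\ge\frac{2C}s\big(B\partial g_T-k_T\big)=\frac{2C}sV\partial g_{T+1}.$$
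Substituting $h_T=1-g_T$ completes the proof. ■

The last lemma shows that, when the other actions are more than twice as good, the effects of risk at different horizons cancel.

**Lemma 4** *Suppose every action other than $a$ gives reinforcement $M$ for sure, and initially $w\ge M$. Let $G$ and $\tilde G$ be reinforcement distributions for $a$ with compact supports in $(0,\infty)$ and a common mean $\mu<M/2$. Then*
$$\lim_{\eta\uparrow1}\ \sum_{T\ge0}\eta^T\big(\tilde P_T(a)-P_T(a)\big)=0 .$$
*Consequently, if $\tilde P_1(a)>P_1(a)$, then $\tilde P_T(a)<P_T(a)$ for some $T$.*

**Proof.** We use the embedding of Athreya and Karlin (1968). Let $Z(t)$ start at $v_a$ and jump at rate $Z(t)$ by independent draws from $G$. Independently, let $W(t)$ start at $w$ and jump at rate $W(t)$ by $M$. Jump sizes are bounded, so neither process explodes. Let $J(t)$ and $J'(t)$ count their jumps.

The next jump belongs to $Z$ with probability $Z/(Z+W)$. The order of the jumps therefore has the law of the sequence of choices between $a$ and the other actions. Summing over the jumps of $Z$,
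$$\sum_{T\ge0}\eta^TP_T(a)=\int_0^\infty E\big[Z(t)\eta^{J(t)}\big]\,E\big[\eta^{J'(t)}\big]\,dt.\tag{7}$$
The linear birth count $J'(t)$ is negative binomial. Since $w\ge M$,
$$E\,\eta^{J'(t)}=\big(\eta+(1-\eta)e^{Mt}\big)^{-w/M}\le\min\Big\{1,\frac{e^{-Mt}}{1-\eta}\Big\}.$$
Also, $EZ(t)=v_ae^{\mu t}$ and $\frac{d}{dt}EZ^2=2\mu EZ^2+E[Y_a^2]\,EZ$. Hence $EZ(t)^2=O(e^{2\mu t})$. Jump sizes are bounded away from zero, so $J$ is at most a constant multiple of $Z$. Thus, for some constant $c$,
$$0\le EZ(t)-E\big[Z(t)\eta^{J(t)}\big]\le(1-\eta)E[Z(t)J(t)]\le c(1-\eta)e^{2\mu t}.$$
It follows that (7) differs from the finite quantity $\int_0^\infty v_ae^{\mu t}E[\eta^{J'(t)}]\,dt$ by at most
$$c\int_0^\infty e^{2\mu t}\min\{1-\eta,e^{-Mt}\}\,dt .$$
This bound tends to zero by dominated convergence, because $2\mu<M$. The finite quantity is the same for $G$ and $\tilde G$, which proves the limit. If every difference $\tilde P_T(a)-P_T(a)$ were nonnegative and one were positive, the limit could not be zero. ■

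**Proof of Proposition 3.** Let $v^t$ and $\sigma^t$ denote propensities and behavior at the start of period $t$. The own-response is $\ell_{T,a}(x;F)=\Lambda(u(x))$, where
$$\Lambda(y)=\sum_{t=1}^TE\big[\sigma_a^t\,h_{T-t}(v^t+ye_a)\big],\qquad y\in[m,M].$$
Let $\mathcal L$ be the set of these functions as $a$, $T\ge1$, the initial propensities and the reinforcement distributions on $[m,M]$ vary. This set does not depend on $u$. Since $u$ is a homeomorphism onto $[m,M]$, every such reinforcement distribution arises from a payoff distribution. By Proposition 1, the rule is globally strongly risk averse at every horizon if and only if $\Lambda\circ u$ is concave for all $\Lambda\in\mathcal L$.

By Lemma 3, $\Lambda'>0$ and $\Lambda''(y)/\Lambda'(y)\le2C/y$. At $T=1$ this ratio is $-2/(V+y)$, which tends to zero as $V\to\infty$. Hence
$$\kappa(y)=\sup_{\Lambda\in\mathcal L}\frac{\Lambda''(y)}{\Lambda'(y)}\quad\text{satisfies}\quad0\le\kappa(y)\le\frac{2C}y .\tag{8}$$
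As a supremum of continuous functions, $\kappa$ is measurable. Define
$$\Phi(y)=\int_m^y\exp\Big(\int_m^t\kappa(z)\,dz\Big)dt .$$
This function is strictly increasing and convex. Each ratio $\Lambda'/\Phi'$ is nonincreasing, so $\Lambda\circ\Phi^{-1}$ is increasing and concave. Concavity of $\Phi\circ u$ therefore implies concavity of every $\Lambda\circ u$.

Conversely, suppose every $\Lambda\circ u$ is concave. By Proposition 2, $u$ is concave. Its inverse $\xi$ is convex and has a positive, finite, nondecreasing right derivative $\xi'_+$ on $(m,M)$. Each $\xi\circ\Lambda^{-1}$ is convex, so $\xi'_+/\Lambda'$ is nondecreasing. Wherever $\log\xi'_+$ is differentiable, its derivative is thus at least $\Lambda''/\Lambda'$ for every $\Lambda$, and hence at least $\kappa$.

A nondecreasing function is differentiable almost everywhere, and its increments are at least the integrals of its derivative. So $\xi'_+/\Phi'$ is nondecreasing. Therefore $\xi\circ\Phi^{-1}$ is convex and its inverse $\Phi\circ u$ is concave.

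Part 1 follows from (8) with $C=0$. By (8), $\Phi'(y)/y^{8r}$ is nonincreasing in all cases. Thus $\Phi$ is an increasing concave function of $y^{1+8r}$, which proves part 3.

For part 2, let $M>2m$ and suppose $\Phi$ is affine on $[y_1,y_2]$, where $y_1<y_2$. Every $\Lambda$ is then concave on this interval. In the setting of Lemma 4, take
$$G=(1-\varepsilon)\delta_m+\tfrac\varepsilon2(\delta_{y_1}+\delta_{y_2}),\qquad\tilde G=(1-\varepsilon)\delta_m+\varepsilon\,\delta_{(y_1+y_2)/2},$$
with $\varepsilon>0$ small enough that the common mean is below $M/2$. By (1), $\tilde P_T(a)\ge P_T(a)$ for all $T$. The inequality is strict at $T=1$, because $1-w/(V+y)$ is strictly concave in $y$. This contradicts Lemma 4. ■

We can now return to the original comparison between a distribution and its mean.

**Corollary 1** *(a) If $M\le2m$, the following properties of a cumulative reinforcement rule are equivalent: global own-concavity, global risk aversion at every horizon, and global strong risk aversion at every horizon.*

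*(b) The Roth-Erev rule with $x_{\min}\ge0$ is globally risk averse at every horizon if and only if $x_{\max}\le2x_{\min}$.*

**Proof.** In (a), the first property implies the third by Propositions 2 and 3. The third implies the second, and the second, at horizon one, implies the first.

Sufficiency in (b) follows from (a). If $x_{\max}>2x_{\min}$, let $F_a$ put positive probability on exactly two points of $(x_{\min},x_{\max}/2)$, and let $\tilde F_a=\delta_{\pi_a}$. Let the other actions pay $x_{\max}$, and take $w\ge x_{\max}$. Strict concavity gives $\tilde P_1(a)>P_1(a)$. By Lemma 4, the inequality is reversed at some horizon. ■

**Remark 1** *The reversal in (b) occurs for all initial propensities with $w\ge x_{\max}$. Making learning slow, by taking large initial propensities, does not remove it.*

## 5 The Two Sufficient Conditions

We return to arbitrary learning rules. Call an environment *ordered* if any two of its distributions are comparable by sosd. Call $U\subseteq A$ an *upper set* if $F_a$ sosd $F_b$ for all $a\in U$ and $b\notin U$. Write $f_T(U)=\sum_{a\in U}f_T(a)$, and let $A^*$ be the set of actions whose distributions sosd all the others.

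**Definition 3** *A rule is* super risk averse at horizon $T$ *if $\sum_aP_T(a)F_a$ sosd $\sum_a\sigma_aF_a$ in every ordered environment. It is* monotonically risk averse *if $f_1(A^*)\ge0$ in every environment.*

Proposition 6 of Oyarzun and Sarin (2005), in our notation, says that a rule is monotonically risk averse if and only if
$$\sum_b\sigma_bL_{(b,x)}(a)=\sigma_a\ \text{ for all }a,x,\qquad L_{(b,x)}(a)\text{ is convex in }x\text{ for all }b\ne a.\tag{9}$$
Their Appendix shows that such rules are super risk averse at horizon one.

**Proposition 4** *(a) A learning rule is super risk averse at horizon one if and only if it is monotonically risk averse.*

*(b) A rule whose choice probabilities are continuous in past payoffs is super risk averse at horizon $T$ if and only if $f_T(U)\ge0$ for every upper set $U$ of every ordered environment.*

The following lemma isolates a single upper set by adding a small risk outside the existing range of payoffs.

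**Lemma 5** *Let a rule be super risk averse at horizon $T$. Let $F$ be ordered, with all payoffs in a compact interval $I\subsetneq X$. Then $f_T(U)\ge0$ for every upper set $U$.*

**Proof.** Suppose $\max I<x_{\max}$. The other case is symmetric. Choose $c$ and $d>0$ with $\max I<c-d$ and $c+d\le x_{\max}$. Define
$$F_a^\varepsilon=\begin{cases}(1-\varepsilon)F_a+\varepsilon\delta_c,&a\in U,\\(1-\varepsilon)F_a+\frac\varepsilon2(\delta_{c-d}+\delta_{c+d}),&a\notin U.\end{cases}$$
This environment is ordered. The concave function $\min\{0,c-x\}$ has expectation $0$ for actions in $U$ and $-\varepsilon d/2$ for the others. Super risk aversion therefore gives $f_T^\varepsilon(A\setminus U)\le0$, that is, $f_T^\varepsilon(U)\ge0$. Since $f_T^\varepsilon(U)$ is a polynomial in $\varepsilon$, we may let $\varepsilon\to0$. ■

**Proof of Proposition 4.** For (a) it remains to derive (9) from super risk aversion. If every action pays $x$ for sure, every singleton is an upper set. Lemma 5 gives $f_1(a)\ge0$ for all $a$. These numbers sum to zero, which proves the first condition in (9).

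Now let $b$ have a two-point distribution $H$ with mean $x$, supported in a compact interval $I\subsetneq X$. Let all other actions pay $x$. For $a\ne b$, the set $\{a\}$ is an upper set. Lemma 5 and the first condition give
$$0\le f_1(a)=\sigma_b\Big(\int L_{(b,y)}(a)\,dH(y)-L_{(b,x)}(a)\Big).$$
So $L_{(b,\cdot)}(a)$ is convex on every such $I$. Two such intervals with a nondegenerate overlap cover $X$, so it is convex on $X$.

For necessity in (b), replace each payoff $x$ by $x_{\min}+(1-\varepsilon)(x-x_{\min})$. This preserves sosd, and Lemma 5 applies. Letting $\varepsilon\to0$ gives $f_T(U)\ge0$, by continuity and bounded convergence. For sufficiency, number the actions from safest to riskiest. For concave $\psi$, summation by parts gives
$$\sum_af_T(a)\int\psi\,dF_a=\sum_{i<|A|}f_T(\{1,\dots,i\})\int\psi\,d(F_i-F_{i+1})\ge0.\qquad■$$

## 6 Examples

Each example has two actions, $a$ and $b$.

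The rule of Cross (1973), with $X=[0,1]$, moves the probability of the chosen action a fraction $x$ of the way to one. It is own-concave at every state. If $\sigma'$ denotes behavior in period 2, then $P_2(a)=E[\sigma'_a+\sigma'_a(1-\sigma'_a)(\pi_a-\pi_b)]$. Replacing $F_a$ by its mean therefore gives
$$\tilde f_1(a)=f_1(a),\qquad\tilde f_2(a)-f_2(a)=(\pi_a-\pi_b)\,\sigma_a(1-\sigma_a)^2\,\mathrm{Var}(F_a).$$
When $\pi_a<\pi_b$, risk raises both $P_2(a)$ and $EN_3(a)$. Thus the equivalences with own-concavity in Proposition 2 and Corollary 1 do not extend to all learning rules.

For the Roth-Erev rule, the reversal can occur as early as horizon two. Take $v=(1,9)$, and let $b$ pay $y$ for sure. As $y\to\infty$, $P_2(a)$ tends to the probability of choosing $a$ three times in a row. This is $1/22\approx.0455$ if $a$ pays $1$. It is $523/11200\approx.0467$ if $a$ pays $0$ or $2$ with equal probability.

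Lastly, consider a rule that repeats its first action in period 2, and keeps it in period 3 if and only if the two payoffs were equal. It is risk averse at horizon two, since a sure payoff maximizes the chance of equality. It is not strongly risk averse at that horizon. The uniform distribution on $[0,1]$ sosd the fair lottery on $\{0,1\}$, yet the chances of equality are $0$ and $1/2$.

## 7 Conclusion

For cumulative reinforcement rules, global own-concavity characterizes risk aversion in the number of choices made by every date. It also characterizes risk aversion in each period when reinforcements differ by at most a factor of two. On a wider positive range, aversion to spreads in each period requires concavity after the strictly convex transformation $\Phi$. We have bounded the curvature of $\Phi$ in that case, but we have not found it in closed form.

## APPENDIX

We prove Lemma 2. With $g_0=w/V$, (5) gives $k_0=\alpha+s\beta\ge0$, where
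$$\alpha=\frac{w^2}{V^2}\,E\frac{Y_a}{V+Y_a},\qquad\beta=\frac1{V^2}\sum_{b\ne a}v_b\,E\frac{Y_b}{V+Y_b}.$$
Below, all reinforcement variables are independent, and $Y_b'$ is a copy of $Y_b$.

**The case $r>2$.** Both $\alpha$ and $\beta$ decrease in $s$. Hence $s\,\partial k_0\le s\beta\le k_0\le Ck_0$.

For $\varphi\in\{\alpha,\beta\}$ and $b\ne a$, the function $V^3\varphi$ is nondecreasing in $v_b$. Thus
$$S_b\varphi\ge(1+r/V)^{-3}\varphi\ge(1-3r/V)S_a\varphi .$$
We have $S_bk_0=S_b\alpha+sS_b\beta$ and $S_ak_0=S_a\alpha+sS_a\beta+R\beta$. So $(S_b-S_a)k_0\ge-(3r/V)S_ak_0-R\beta$, and (5) gives
$$Vj_0\ge-3rS_ak_0-wR\beta .$$
Let $\rho(x)=(V+x)^{-2}(V+x+r)^{-1}$. It is decreasing, so $Y_a$ and $\rho(Y_a)$ have nonpositive covariance. Therefore
$$wR\beta\le rw^2E[Y_a\rho(Y_a)]\le rw^2E[Y_a'\rho(Y_a)]\le rS_a\alpha\le rS_ak_0 .$$
Hence $Vj_0\ge-4rS_ak_0$. Since $Vk_1=(B+R)k_0\ge sS_ak_0$, we obtain $s\,j_0\ge-4rk_1$.

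**The case $r\le2$.** We must show that $\partial k_0\le0$ and $j_0\ge0$. With $V=s+w$, define
$$K(s,w;x,y)=\frac1{V^2}\Big(\frac{sy}{V+y}+\frac{wx}{V+x}\Big)=\frac1V\Big(\frac{w+y}{V+y}-\frac w{V+x}\Big).$$
Then $k_0=\sum_{c\ne a}v_c\,EK(s,w;Y_a,Y_c)$. Differentiating the second expression and using $(w+y)/(V+y)\ge w/V$,
$$-\frac{\partial K}{\partial s}\ge\frac wV\Big[\frac1{V^2}-\frac1{V(V+x)}+\frac1{V(V+y)}-\frac1{(V+x)^2}\Big].$$
For $x,y\in[1,2]$ we have $y\le2x$, so $V(V+y)\le(V+x)^2$ and the bracket is nonnegative. Thus $K$ is nonincreasing in $s$, and $\partial k_0\le0$.

For $b\ne a$,
$$S_bk_0=\sum_{c\ne a}v_c\,EK(s,w+Y_b';Y_a,Y_c)+E\big[Y_b'K(s,w+Y_b';Y_a,Y_b)\big].$$
Since $K$ increases in its last argument, replacing $Y_b$ by $1$ lowers the second term. Substituting in (5) gives
$$Vj_0\ge\frac1w\sum_{b,c\ne a}v_bv_c\,E\,Q(Y_a,Y_a',Y_c,Y_b'),$$
where
$$Q(x,x',y,z)=wK(s,w+z;x,y)+zK(s,w+z;x,1)-(w-x')K(s+x',w;x,y).$$
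It suffices to prove $Q\ge0$ on $[1,2]^4$.

This is immediate if $w\le x'$. Otherwise $w>1$, and the monotonicity of $K$ in $s$ shows that replacing $x'$ by $1$ cannot raise $Q$. With $x'=1$,
$$\frac{\partial Q}{\partial x}=\frac{(w+z)^2}{(V+z)(V+z+x)^2}-\frac{w(w-1)}{(V+1)(V+1+x)^2}.$$
This is nonnegative, because
$$\frac{(w+z)^2}{w(w-1)}\ge\Big(1+\frac1w\Big)^3\ge\frac{V+z}{V+1}\Big(\frac{V+z+x}{V+1+x}\Big)^2 .$$
We may therefore also set $x=1$.

Put $D_z=(V+z)^2(V+z+1)$ and $\theta=y(V+2)/(V+1+y)$. Then $\theta\in[1,2]$. Because $y,z\ge1$, we also have $y/(V+z+y)\ge\theta/(V+z+1)$. The first two terms of $Q$ consequently sum to at least
$$\frac{\theta sw+sz+(w+z)^2}{D_z}=\frac{(V+z)^2-s(s+z)-(2-\theta)sw}{D_z}\ge\frac1{V+3}-\frac{s(s+2)+(2-\theta)sw}{D_1}.$$
The subtracted term of $Q$ equals
$$\frac{(w-1)\big(\theta(s+1)+w\big)}{D_1}=\frac{V-1}{(V+1)^2}-\frac{s(s+3)+(2-\theta)(w-1)(s+1)}{D_1}.$$
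Taking the difference,
$$Q\ge\frac4{(V+3)(V+1)^2}+\frac{(\theta-1)s+(2-\theta)(w-1)}{D_1}>0.\qquad■$$
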